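\documentclass[onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\Ball}{{\rm Ball}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Abrupt Collapse Requires a Jump in Activity in Sparse, Tree-Like,
Bottleneck-Free Networks of Networks with Excitatory Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network of networks (NoN) may lose its giant active component gradually or
all at once. Morone {\it et al.} attributed the difference to cascades, on the
evidence of particular control rules on random graphs. We prove a general law.
Call a control rule excitatory if more input never silences a node, and if
input to a whole neighborhood of fixed radius activates its center. Consider a
sparse, locally tree-like NoN without bottlenecks, meaning that it stays almost
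entirely connected when any vanishing fraction of its nodes is deleted. For
every excitatory rule, however nonlocal, the mean size of the giant component
under independent random inputs can jump only where the mean fraction of active
nodes jumps. When short loops are allowed, we prove the same provided that
active clusters sustain themselves or that the mean avalanche is bounded. It
follows that the brain model of Morone {\it et al.} has a continuous transition
on every sparse NoN without bottlenecks, and that its giant component there can
be destroyed only by an extensive set of influencers. The condition on
bottlenecks cannot be dropped. On a two-dimensional sheet with a vanishing
density of control links, the same model collapses abruptly although no input
affects more than two nodes.
\end{abstract}

\maketitle

Systems built from interacting modules fail in two ways. In some, global
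communication fades as more and more nodes lose their input. In others it stays
strong up to a threshold and then disappears. For a network of networks (NoN),
the standard example of the second behavior is the catastrophic model (C-NoN)
of Buldyrev {\it et al.} \cite{buldyrev}. Morone {\it et al.} \cite{morone}
proposed a robust model (R-NoN) for the brain, in which the modules still
control one another but the transition is continuous. They explained this by
the absence of cascading failures. They also studied the rare inputs that
destroy the NoN by silencing its influencers \cite{CI}.

The evidence for such explanations comes from solving or simulating one rule at
a time on random graphs \cite{morone,roth,parshani,baxter,sharabi}. It leaves
open whether a cascade is the only route to abrupt collapse. Connectivity is a
global property, so the loss of a vanishing fraction of the active nodes can in
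principle shatter a giant component. A control rule that sees the whole network
might arrange exactly this. Simulations do not settle such questions reliably,
as the history of explosive percolation shows \cite{achlioptas,riordan}.

Rigorous results for general networks concern mainly percolation without
control. On expanders, independent percolation has a unique giant component
\cite{ABS} that is governed by the local structure \cite{BNP,sarkar,AlBS}.
Continuity then follows from the absence of infinite clusters at criticality on
nonamenable graphs \cite{BLPS,AL}. These arguments, like the uniqueness proof
of Burton and Keane \cite{BK}, rely on being able to activate a few nodes while
leaving all others unchanged. A control rule does not allow this, because one
input may change arbitrarily many distant nodes. The closest work we know that
dispenses with this property is Ref.~\cite{PS}, which proves uniqueness in the
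supercritical phase on lattices for monotone automata with connected
avalanches.

Here we show that on sparse tree-like networks, for every excitatory control
rule, an abrupt collapse needs one of two causes. Either a finite fraction of
the nodes falls silent at once, or the network has a bottleneck. We obtain the
same conclusion on networks with short loops for two broad families of rules,
each of which contains the R-NoN.

\section*{Results}

We consider a sequence of NoN with $N\to\infty$ nodes. The number of modules
and their wiring are arbitrary, and ``link'' means either an intralink or an
interlink. A {\it control rule} is a map $\Phi$ from the set $n$ of nodes that
receive input to the set $\sigma=\Phi(n)$ of active nodes. It may depend on $N$
and on the network in any way. A {\it cluster} is a connected component of
active nodes. In terms of the indicators $n_i$ and $\sigma_i$, the R-NoN rule
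\cite{morone} is
\begin{equation}
\sigma_i=n_i\Big[1-\prod_{j\in\mathcal F(i)}(1-n_j)\Big],
\label{eq:rnon}
\end{equation}
where $\mathcal F(i)$ is the set of nodes joined to $i$ by interlinks, and
$\sigma_i=n_i$ if there are none.

Each node receives input independently with probability $1-q$. Let $A(q)$ be
the mean fraction of active nodes and $G(q)$ the mean fraction of nodes in the
largest cluster. The jump of $G$ at $q\in[0,1)$ is
\begin{equation}
[G]_q=\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\
\big|G(q-\delta)-G(q+\delta)\big|,
\end{equation}
where $G(q)=G(0)$ for $q<0$. We define $[A]_q$ in the same way. The collapse is
{\it abrupt} at $q$ if $[G]_q>0$.

{\bf Substrates.--} We use three properties of the underlying network.
\begin{itemize}
\item It is {\it sparse} if for every $\eps>0$ there is $\eta>0$ such that, for
large $N$, the degrees of any $\eta N$ nodes sum to at most $\eps N$.
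\item It has {\it no bottlenecks} if for every $\eps>0$ there is $\eta>0$ such
that, for large $N$, deleting at most $\eta N$ nodes always leaves a component
with more than $(1-\eps)N$ nodes.
\item It is {\it tree-like} if, for every fixed $r$, the ball $\Ball(i,r)$ of
radius $r$ is a tree for all but $o(N)$ nodes $i$.
\end{itemize}
The second property says that the curve of optimal percolation \cite{CI} starts
continuously from the value 1. It is a form of the large-set expansion of
Ref.~\cite{AlBS}. Bounded-degree expanders of growing girth have all three
properties. So do typical giant components of supercritical inhomogeneous
random graphs, including Erd\H{o}s-R\'enyi NoN and scale-free graphs of finite
mean degree \cite{BJR}. We do not assume that the network is random.

{\bf Excitatory control.--} We call a rule {\it excitatory} if it satisfies two
conditions.
\begin{itemize}
\item More input never silences a node: $n\subseteq n'$ implies
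$\Phi(n)\subseteq\Phi(n')$.
\item There is a radius $\ell$, independent of $N$, such that $i$ is active
whenever all nodes of $\Ball(i,\ell)$ receive input. We allow $o(N)$
{\it exceptional} nodes $i$ for which this fails.
\end{itemize}
The second condition gives one sufficient way to activate a node, and the rule
may provide any number of others. In particular $\sigma_i$ may depend on all $N$
inputs. The R-NoN is excitatory with $\ell=1$, and the modular rule
$\sigma_i=n_i$ is excitatory with $\ell=0$. So is quorum (bootstrap)
activation, in which activity spreads repeatedly from the inputs to nodes with
enough active neighbors, and which can have an abrupt transition \cite{baxter}.

{\bf No abrupt collapse without a jump in activity.--} Our main result is the
following.

\medskip\noindent
{\bf Theorem 1.} {\it Let the NoN be sparse and tree-like, with no bottlenecks.
For every excitatory rule and every $q\in[0,1)$,}
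\begin{equation}
[A]_q=0\quad\Longrightarrow\quad[G]_q=0 .
\label{eq:main}
\end{equation}

The proof (SI Text) has three steps. First, a jump of $G$ without a jump of $A$
forces a finite fraction of the nodes into thin clusters, which are very large
but reach long distances along only one or two paths. Second, when $A$ does not
jump, a bounded number of inputs nearly decides whether a given node lies in a
thin cluster. Once these inputs are fixed, positive correlations imply that a
cluster that might extend in many directions often extends in three at once. A
thin cluster must therefore follow a path that can be predicted before the
inputs are drawn. Third, long predictable paths from a finite fraction of all
nodes must overlap heavily. A node on many of these paths would be strongly
influenced by inputs near each of their starting points. No bounded function of
independent inputs has so many strong influences.

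{\bf NoN with short loops.--} For networks that are not tree-like we need one
further property of the rule, and either of the following two suffices. A rule
is {\it self-sustained} if each cluster stays active when all inputs outside it
are withdrawn. This holds for the R-NoN and for quorum activation, and it puts
no limit on the size of a cascade. Alternatively, we may allow arbitrary action
at a distance and bound the {\it mean avalanche}
\begin{equation}
\chi(q)=\frac1N\sum_j\E\,\big|\Phi(n\cup\{j\})\setminus
\Phi(n\setminus\{j\})\big|=-\frac{dA}{dq}.
\end{equation}

\noindent
{\bf Theorem 2.} {\it Let the NoN be sparse, with no bottlenecks, and let the
rule be excitatory.

(a) If the rule is self-sustained, then Eq.~(\ref{eq:main}) holds for every
$q\in[0,1)$. Suppose in addition that the degrees are at most $\Delta$, that
every set $X$ of at most $N/2$ nodes has at least $h|X|$ outside neighbors
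for a fixed $h>0$, and that no node is exceptional. Then, for
$0\le q<q'\le q_0<1$,
\begin{equation}
G(q)-G(q')\ \le\ C\,\big[A(q)-A(q')+1/N\big]^{\alpha},
\label{eq:holder}
\end{equation}
where $C$ and $\alpha>0$ depend only on $\Delta$, $h$, $\ell$ and $q_0$.

(b) If $\chi$ is bounded uniformly in $N$ on a neighborhood of $q\in[0,1)$,
then $[G]_q=0$, whether or not the rule is self-sustained.}
\medskip

When degrees are bounded, part (b) covers every excitatory rule in which
$\sigma_i$ depends only on inputs within a bounded distance of $i$.

{\bf Robustness of the brain NoN to typical and rare inputs.--} The R-NoN has
$\chi\le2$ on every network. Its robustness, found on Erd\H{o}s-R\'enyi modules
in Refs.~\cite{morone,roth}, therefore needs neither random wiring nor the
absence of loops.

\medskip\noindent
{\bf Corollary.} {\it On every sparse NoN with no bottlenecks, the R-NoN has
the following properties.

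(a) $[G]_q=0$ for all $q\in[0,1)$. If the inputs are withdrawn at independent
uniform times $q\in[0,1]$, the difference between $G(q)$ and the actual
fraction of nodes in the largest cluster tends to zero in probability,
uniformly on $[0,q_0]$ for each $q_0<1$.

(b) For every $q<1$ and $\eps>0$ there is $\eta>0$ such that, for large $N$, an
attacker who sees the inputs and then withdraws $\eta N$ more of them lowers
$G(q)$ by at most $\eps$.}
\medskip

Thus the intact network needs to be tested against small optimal attacks only
once. If it passes, the giant component has an extensive set of influencers at
every level of random damage at which it exists.

{\bf Collapse through a bottleneck.--} Small avalanches alone do not guarantee
a continuous transition.

\medskip\noindent
{\bf Theorem 3.} {\it (a) On every sequence of connected NoN that has a
bottleneck, there is an excitatory rule under which no input affects more than
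two nodes and yet $[G]_q>0$ for some $q\in[0,1)$.

(b) There is a NoN of two modules, consisting of a square lattice and $o(N)$
controllers joined to it by one-to-one interlinks, on which the R-NoN rule
gives $[G]_q>0$ at $q=1-\sqrt{p_c}$. Here $p_c$ is the site percolation
threshold of the square lattice.}
\medskip

Theorems 2(b) and 3(a) together characterize the robust substrates. A connected
sparse NoN has no abrupt collapse under any excitatory rule with bounded mean
avalanche if and only if it has no bottlenecks. Table~\ref{table1} summarizes
the picture. The C-NoN is not excitatory in our sense. However, if its
functional nodes are counted as the active ones, then $A=G$ by definition, so
it obeys Eq.~(\ref{eq:main}) as well.

\begin{table}[h]
\centering
\begin{tabular}{llccl}
Rule & Sparse substrate & $A$ jumps & $G$ jumps & Source\\
\hline
Excitatory, $A$ continuous\quad\quad & tree-like, no bottlenecks\quad\quad
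 & NO & NO & Theorem 1\\
R-NoN or modular & no bottlenecks & NO & NO & Theorem 2\\
R-NoN & sheet with controllers & NO & YES & Theorem 3\\
C-NoN & Erd\H{o}s-R\'enyi & YES & YES & Ref.~\cite{buldyrev}\\
\hline
\end{tabular}
\caption{\label{table1} Routes to abrupt collapse.}
\end{table}

\section*{Discussion}

Morone {\it et al.} argued that a NoN avoids catastrophe when its control rule
does not amplify small shocks. We have proved this for all excitatory rules on
sparse tree-like networks without bottlenecks. Theorem 3 shows that the
argument needs a condition on the network as well, even for the R-NoN.

The result can be tested without knowing the control rule. The activity $A$ is
a simple count of active nodes. If a large sparse tree-like system with
independent inputs loses global communication abruptly while $A$ varies
continuously, then either its wiring has a bottleneck or its control is not
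excitatory.

Several questions remain. We do not know whether Theorem 1 holds for all
excitatory rules on networks with short loops. Inhibition and correlated inputs
are not covered, and we do not determine critical exponents. Finally, $A$ and
$G$ are averages. For a general rule, a jump whose position fluctuates
macroscopically between samples may be smoothed out in both. The Corollary
excludes this for the R-NoN.

\clearpage
\begin{center}{\LARGE Supplementary Info}\end{center}

\section*{Activation in a NoN without bottlenecks}

Except in the last section, the NoN is sparse and has no bottlenecks, the rule
is excitatory, and $N$ is large. We put $p=1-q$ and write $A_p$, $G_p$ for
$A(q)$, $G(q)$. Let $U_j$ be independent uniform variables on $[0,1]$, and set
$n^p=\{j:U_j\le p\}$ and $\sigma^p=\Phi(n^p)$. For a set $S$ of nodes, $k(S)$
is the sum of their degrees and $\Ball(S,r)$ is the set of nodes within
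distance $r$ of $S$.

Sparseness has three consequences that we use freely. The mean degree is
bounded. For fixed $r$, $|\Ball(S,r)|/N$ is uniformly small when $|S|/N$ is
small. Applying this to the nodes of high degree shows that the fraction of
nodes $i$ with $|\Ball(i,r)|>D$ is small when $D$ is large.

For an increasing function $F$ of the inputs, the influence of input $j$ is
$I_j(F)=\E[F(n\cup\{j\})-F(n\setminus\{j\})]$, and
$d\,\E F/dp=\sum_jI_j(F)$. For a fixed set $W'$, the law of $n\cup W'$ is the
law of $n$ conditioned on an event of probability $p^{|W'|}$. Switching on the
inputs of a set $W$ one at a time therefore gives
\begin{equation}
\E[F(n\cup W)-F(n)]\ \le\ p^{-|W|}\sum_{j\in W}I_j(F).
\label{eq:switch}
\end{equation}

\noindent
{\bf Lemma 1.} {\it For each $\eps\in(0,1/10]$ there are $r$ and $D$ with the
following property. Call $z$ tame if $\Ball(z,2r+2\ell)$ has at most $D$ nodes,
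none of them exceptional. For any three sets of at least $\eps N$ nodes each,
there are at least $N/2$ tame nodes $z$ such that $\Ball(z,r)$ meets all
three.}
\medskip

{\it Proof.} Take $\eta$ from the absence of bottlenecks and let
$r=\lceil1/\eta\rceil$. Let $|X|\ge\eps N$. One of the shells at distances
$1,\dots,r$ from $X$ has at most $\eta N$ nodes. Deleting it leaves a component
with more than $(1-\eps)N$ nodes. This component meets $X$, so it lies in
$\Ball(X,r)$. Hence at least $7N/10$ nodes are within distance $r$ of all three
sets. For large $D$, at least $9N/10$ nodes are tame. \done

The next lemma is a version of the sprinkling argument of Ref.~\cite{AKS}.

\medskip\noindent
{\bf Lemma 2.} {\it Fix $0<p'<p\le1$ and $\eps\in(0,1/10]$. There are $s$ and
$\eta>0$ such that the following holds with probability tending to one. For
every set $S$ of at most $\eta N$ nodes, some component of
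$\sigma^p\setminus S$ contains all but $4\eps N$ of the nodes that lie in
clusters of $\sigma^{p'}$ with more than $s$ nodes.}
\medskip

{\it Proof.} Condition on $n^{p'}$. Split a spanning tree of each such cluster
into link-disjoint subtrees with between $s$ and $3s$ links, which we call
cells. This is possible because a tree with at least two links splits into two
subtrees that each have at least a third of them. There are at most $N/s$
cells.

Take two families of cells, each covering at least $\eps N$ nodes. By Lemma 1
and a greedy choice, there are at least $N/(2D)$ tame nodes $z$ such that
$\Ball(z,r)$ meets both families and the sets $\Ball(z,r+\ell)$ are pairwise
disjoint. Each of these sets is contained in $n^p$ with probability at least
$(p-p')^D$, independently, and then $\Ball(z,r)$ is entirely active. By the
Chernoff bound, at least $cN$ of these balls are active except with probability
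$e^{-cN}$, where $c>0$ does not depend on $s$. For large $s$, a union bound
gives this for all of the at most $4^{N/s}$ pairs of families at once.

Choose $\eta<c$ so small that $|S|\le\eta N$ implies $k(S)\le\eps N/(4s)$. At
most $k(S)$ cells meet $S$, and they cover at most $\eps N$ nodes. Every other
cell lies within one component of $\sigma^p\setminus S$. Suppose that no
component contains all but $3\eps N$ of the nodes of these other cells. Then
the components can be divided into two groups whose cells each cover at least
$\eps N$ nodes. One of the $cN$ disjoint active balls avoids $S$ and joins the
two groups, a contradiction. \done

\section*{Arbitrary excitatory control: proof of Theorem 1}

Assume $[A]_q=0$. If $q=0$, the mean fraction of inactive nodes at
$p=1-\delta$ is small for small $\delta$. Markov's inequality and the absence
of bottlenecks then give $[G]_0=0$. From now on $0<p<1$, and we suppose for a
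contradiction that $[G]_q>0$. Along a subsequence there are then
$\delta_N\to0$ such that
\begin{equation}
G_{p+\delta_N}-G_{p-\delta_N}\ \ge\ [G]_q/2 .
\label{eq:jump}
\end{equation}

\subsection*{A jump of $G$ produces thin clusters}

Fix a strictly increasing positive sequence $p_j\to p$. Root the network at a
uniformly random node and label the nodes by their states at $p$ and at every
$p_j$. Along a further subsequence, this converges locally in law to a labeled
tree $T$ with root $o$ and finite mean degree. Let $\omega$ and $\omega_j$ be
the limiting active sets. The limit obeys the mass-transport principle
\cite{AL}: for any isomorphism-invariant way of sending nonnegative mass
between nodes, the root sends and receives the same expected mass. In
particular, a property that holds almost surely at the root holds almost surely
at every node. Since $[A]_q=0$, the sets $\omega_j$ increase to $\omega$.

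Let $\theta$ and $\theta_j$ be the probabilities that $o$ lies in an infinite
cluster of $\omega$ and of $\omega_j$. The sets $\sigma^{p+\delta_N}$ and
$\sigma^p$ differ in $o(N)$ nodes on average, so they have the same local
limit. Hence $\limsup G_{p+\delta_N}\le\theta$. Lemma 2 with $S=\emptyset$
gives $\liminf G_{p_{j+1}}\ge\theta_j$. By Eq.~(\ref{eq:jump}),
$\theta>\sup_j\theta_j$. Every finite path of $\omega$ lies in some $\omega_j$.
So, with positive probability, $o$ lies in an infinite cluster of $\omega$ that
contains no infinite cluster of any $\omega_j$. We call such a cluster fragile.

The number of {\it ends} of a tree is the number of infinite simple paths, or
rays, starting at any given node. An infinite cluster is {\it thin} if it has
at most two ends. We show by a standard argument \cite{BLPS,haggstrom} that
fragile clusters are thin.

A cluster with three or more ends contains a fork, that is, a node from which
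three otherwise disjoint active rays start. Let $P$ be a finite cluster of
$\omega_j$. By counting leaves in a finite tree, the number of forks of
$\omega$ in $P$ is at most the number of links from $P$ to
$\omega\setminus\omega_j$. Let each fork in $P$ divide unit mass equally among
these links and send it to their outer endpoints. Each link carries mass at
most one. Writing $k_o$ for the degree of $o$, we get
\begin{equation}
\Prob(o\in\omega_j,\ o\text{ is a fork of a fragile cluster})
\ \le\ \E[\,k_o\,;\ o\in\omega\setminus\omega_j\,].
\end{equation}
The right side tends to zero as $j\to\infty$. Thus fragile clusters have no
forks, and $o$ lies in a thin cluster with positive probability.

Next, $T$ has at least three ends almost surely. Suppose instead that it has at
most two with probability $\beta>0$. Take $\eta$ from the absence of
bottlenecks with $\eps=\beta/2$, and delete each node independently with
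probability $\eta/2$. In a tree with at most two ends, this almost surely cuts
every ray from the root. By local convergence, on average at least $0.9\beta N$
nodes of the finite network are deleted or left in components of bounded size.
Since at most $\eta N$ nodes are deleted with probability tending to one, this
contradicts the choice of $\eta$.

It follows that a thin cluster is almost surely not the only infinite cluster
of $\omega$. If it were, every node could send unit mass to the nearest node of
that cluster. Some ray of $T$ leaves the cluster, so some node would receive
infinite mass, contrary to the mass-transport principle.

We can therefore fix $r$ and $D$ such that the following event $\mathcal E$ has
probability $a>0$:
\begin{quote}
the cluster of $o$ in $\omega$ is thin, another infinite cluster meets
$\Ball(o,r)$, and $|\Ball(o,2r+2\ell)|\le D$.
\end{quote}
We put $\gamma=a/2000$.

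\subsection*{Few inputs nearly decide whether a cluster is thin}

We use Friedgut's theorem \cite{friedgut} in the following form. Let $p'$ range
over a compact subset of $(0,1)$, and let $B,\xi>0$. There is a number $M_0$,
independent of the number of inputs, such that every increasing Boolean
function with $\sum_jI_j\le B$ at $p'$ agrees, with probability at least
$1-\xi$, with a function of at most $M_0$ inputs.

Given $\xi>0$, choose $\delta<p/2$ with $A_p-A_{p-\delta}\le\xi$ for large $N$.
There is $p'\in(p-\delta,p)$, depending on $N$, at which $dA_p/dp\le1/\delta$.
At $p'$, all but $\xi N$ of the functions $\sigma_u$ have total influence at
most $1/(\delta\xi)$. So each $\sigma^p_u$ can be approximated by a function of
boundedly many of the $U_j$, with error probability at most $3\xi$ on average
over $u$.

Choose an event $\mathcal E'$, determined by the ball of some radius $R_0$
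around $o$ and the states $\omega$ on it, with
$\Prob(\mathcal E\triangle\mathcal E')\le\gamma$. Let $\mathcal E'_v$ be the
same event at the node $v$ of the finite network. Choose $D_0$ so that all but
$\gamma N/2$ nodes $v$ have $|\Ball(v,2R_0)|\le D_0$. For these $v$, replace
each state in $\Ball(v,R_0)$ by its approximation, with $\xi=\gamma/(6D_0)$.
Each approximation is used for at most $D_0$ nodes $v$. We obtain events
$\mathcal J_v$, taken to be empty for the remaining $v$, such that
\begin{equation}
\frac1N\sum_v\Prob(\mathcal E'_v\triangle\mathcal J_v)\le\gamma .
\label{eq:junta}
\end{equation}
Each $\mathcal J_v$ is determined by the $U_j$ with $j$ in a set $J_v$ of at
most $M$ nodes, where $M$ does not depend on $N$.

We now define a finite version of the number of ends. Let $R$ and $L>2R$ be
integers, chosen after $a$, $r$, $D$ and $M$. For an active set $\sigma$ and a
node $u$, let $X_u(\sigma)$ be the set of nodes at distance $2R$ from $u$ that
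lie on an entirely active shortest path from $u$ to a node at distance $L$. Put
\begin{equation}
F_u(\sigma)=\min\{3,|X_u(\sigma)|\}.
\end{equation}
Both $X_u$ and $F_u$ increase with $\sigma$. Let $\mathcal T_v$ be the event
that
\begin{itemize}
\item $|\Ball(v,2r+2\ell)|\le D$ and $1\le|X_v(\sigma)|\le2$, and
\item $F_u(\sigma\cup\Ball(v,r))>F_u(\sigma)$ for every $u$ joined to $v$ by an
active path of length at most $R$.
\end{itemize}
Here $\sigma=\sigma^p$ in the finite network and $\sigma=\omega$ in $T$.

We claim that for every sufficiently large $R$ there is $L$ with
$\Prob(\mathcal E\setminus\mathcal T_o)\le\gamma$. In $T$, for fixed $R$ and
all large $L$, the set $X_u$ consists of the nodes at distance $2R$ from $u$
that lie on active rays from $u$. On $\mathcal E$ the cluster of $o$ has
$e\in\{1,2\}$ ends, so this set has between 1 and $e$ elements for each $u$ in
the cluster. In $\omega\cup\Ball(o,r)$ there are at least $e+1$ active rays
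from $o$, and $e+1$ of them are disjoint outside some ball $\Ball(o,R_1)$. Let
$R>R_1$ and let $u$ be a node of the cluster within distance $R$ of $o$. The
corresponding rays from $u$ are active in $\omega\cup\Ball(o,r)$, and they pass
through $e+1$ distinct nodes at distance $2R$ from $u$. So $\mathcal T_o$ holds
for $R>R_1$ and all large $L$. Since $R_1$ is finite on $\mathcal E$, the claim
follows.

The events $\mathcal E'$ and $\mathcal T_o$ are local. By local convergence and
Eq.~(\ref{eq:junta}), for large $N$,
\begin{equation}
\frac1N\sum_v\Prob(\mathcal J_v)\ge a-3\gamma,\qquad
\frac1N\sum_v\Prob(\mathcal J_v\setminus\mathcal T_v)\le4\gamma .
\end{equation}
Call $v$ {\it good} if there is an assignment $x_v$ of the inputs in $J_v$ such
that
\begin{equation}
\Prob(\mathcal T_v\mid x_v)\ge199/200 .
\label{eq:good}
\end{equation}
The event $\mathcal T_v$ depends on the $U_j$ only through $n^p$. Hence a node
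that is not good has
$\Prob(\mathcal J_v)\le200\,\Prob(\mathcal J_v\setminus\mathcal T_v)$, and at
least $(a-803\gamma)N$ nodes are good. We discard the $o(N)$ nodes $v$ for
which $\Ball(v,2R)$ is not a tree or $\Ball(v,r)$ contains an exceptional node.
At least $aN/2$ good nodes remain, and each has $|\Ball(v,2r+2\ell)|\le D$.

\subsection*{A thin cluster follows a predictable path}

Fix a good node $v$ and condition on $x_v$. The other inputs are still
independent, and $X_v$ is an increasing function of them. Order the nodes
arbitrarily. We claim that some node $y_v$ is the first element of $X_v$ with
conditional probability at least $1/10$.

Suppose not. By Eq.~(\ref{eq:good}), $X_v$ is nonempty with probability at
least $199/200$. We can therefore divide the nodes greedily into three groups,
each of which contains the first element of $X_v$ with probability at least
$1/5$. The event that $X_v$ meets a given group is increasing. Increasing
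events of independent inputs are positively correlated \cite{harris}, so
$X_v$ meets all three groups with probability at least $1/125$. But
Eq.~(\ref{eq:good}) gives $|X_v|\ge3$ with probability at most $1/200$. This
proves the claim.

Removing the conditioning, we obtain
\begin{equation}
\Prob(\mathcal T_v,\ y_v\in X_v)\ \ge\ c:=\tfrac1{20}\min\{p,1-p\}^M .
\label{eq:predict}
\end{equation}
The node $y_v$ is not random, and $c$ does not depend on $R$.

\subsection*{Predictable paths carry too much influence}

Let $v$ be good, and let $u$ be one of the nodes at distances $1,\dots,R$ from
$v$ on the unique shortest path from $v$ to $y_v$. There are at least $aRN/2$
such pairs $(v,u)$. We now regard $F_u$ as a function of the inputs.

On the event in Eq.~(\ref{eq:predict}), the path from $v$ to $u$ is active.
Giving input to all of $W_v=\Ball(v,r+\ell)$ makes the active set contain
$\sigma\cup\Ball(v,r)$. It therefore raises $F_u$ by at least one, whatever
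else it activates. By Eq.~(\ref{eq:switch}), some $j\in W_v$ has
\begin{equation}
I_j(F_u)\ \ge\ c':=c\,p^D/D .
\end{equation}
On the other hand, the covariance of $F_u$ and $n_j$ is $p(1-p)I_j(F_u)$.
Bessel's inequality gives
\begin{equation}
p(1-p)\sum_jI_j(F_u)^2\ \le\ {\rm Var}\,F_u\ \le\ 9 .
\end{equation}
So for each $u$, at most $9/[p(1-p)c'^2]$ inputs have influence $c'$ or more.
Each input belongs to $W_v$ for at most $D$ good nodes $v$. Counting the pairs
$(v,u)$ in two ways yields
\begin{equation}
\frac{aR}{2}\ \le\ \frac{9D}{p(1-p)\,c'^2}.
\end{equation}
The constants $a$, $D$ and $c'$ were fixed before $R$, which can be arbitrarily
large. This contradiction proves Theorem 1. \done

\section*{NoN with short loops: proof of Theorem 2}

\subsection*{Reduction to uniqueness of the large cluster}

Let $s\ge2$, and call a cluster large if it has at least $s$ nodes. Let $Z_p$
be the number of nodes in large clusters of $\sigma^p$, not counting one
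largest cluster. As in ordinary percolation \cite{vdBK}, continuity follows
once $Z$ is small.

Let $p'<p$ and $S=\sigma^p\setminus\sigma^{p'}$. The largest cluster at $p$ is
either a cluster at $p'$, or a union of nodes of $S$ and at most $k(S)$
clusters at $p'$. Hence
\begin{equation}
G_p-G_{p'}\ \le\ \frac1N\,\E\big[Z_{p'}+|S|+s\,k(S)\big],
\qquad \E|S|=N(A_p-A_{p'}).
\label{eq:reduce}
\end{equation}

We now bound $\E Z$ at a single value of $p$. Fix $\eps\in(0,1/10]$. If
$Z\ge6\eps N$, a greedy grouping shows that one of the following events occurs:
\begin{itemize}
\item $\mathcal B_2$: there are two clusters with at least $\eps N$ nodes each;
\item $\mathcal B_3$: there are three disjoint families of large clusters, each
covering at least $\eps N$ nodes.
\end{itemize}

Take $r$ and $D$ from Lemma 1. A {\it tripod} is a tame center $z$ together
with a set $Y$ that is the union of three paths of length at most $r$ from $z$.
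Let $w$ bound $|\Ball(Y,\ell)|$. Let $b$ bound the number of tripods $Y'$,
including $Y$, for which $\Ball(Y',\ell)$ meets $\Ball(Y,\ell)$. We may take
$w=D$ and $b=D2^D$.

To each tripod we assign a set $W(Y)\subseteq\Ball(Y,\ell)$ whose inputs
suffice to activate $Y$. In case (b) we take $W(Y)=\Ball(Y,\ell)$. In case (a),
let $\hat Y$ be the cluster of $\Phi(\Ball(Y,\ell))$ that contains $Y$, and take
$W(Y)=\Ball(Y,\ell)\cap\hat Y$. Since the rule is self-sustained,
$Y\cup W(Y)$ lies in a single cluster whenever $W(Y)\subseteq n$.

\subsection*{Two giant clusters}

We adapt the counting argument of Ref.~\cite{ABS}. Let $\mathcal M_j$ be the
event that $j\notin n$ and that switching on $j$ joins two clusters of at least
$\eps N$ nodes each. Switch on all inputs one at a time in random order, and
let $\pi_t$ be the probability that step $t+1$ causes such a merger. Say that a
cluster of at least $\eps N$ nodes is new if it contains no such cluster from
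the previous step. New clusters are pairwise disjoint, so there are at most
$1/\eps$ of them and at most $1/\eps$ mergers. Thus $\sum_t\pi_t\le1/\eps$, and
\begin{equation}
\sum_j\Prob(\mathcal M_j)=\sum_t(N-t)\,\Prob(|n|=t)\,\pi_t
\ \le\ \frac{C_0}{\eps}\sqrt{N/p},
\end{equation}
with $C_0$ an absolute constant. The last step uses
$(N-t)\Prob(|n|=t)=N(1-p)\Prob({\rm Bin}(N-1,p)=t)$ and the standard bound on
the largest binomial probability.

On $\mathcal B_2$, at least $N/2$ tripods meet both clusters. For each of them,
switching on $W(Y)$ in a fixed order causes a merger at some step. As in
Eq.~(\ref{eq:switch}), this has probability at most
$p^{-w}\sum_{j\in W(Y)}\Prob(\mathcal M_j)$. Each $j$ lies in $W(Y)$ for at most
$b$ tripods, so
\begin{equation}
\Prob(\mathcal B_2)\ \le\ \frac{2C_0\,b\,p^{-w}}{\eps\sqrt{pN}} .
\label{eq:two}
\end{equation}

\subsection*{Junctions of three large clusters}

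We replace the trifurcation points of Ref.~\cite{BK} by sets of inputs. A
tripod $Y$ is a {\it junction} for the input $n$ if $W(Y)\subseteq n$ and there
is a set $O\subseteq W(Y)$ such that three distinct large clusters of
$\Phi(n\setminus O)$ meet $Y$. We call these clusters its arms. In case (b) we
fix an integer $m$ and also require
$|\Phi(n)\setminus\Phi(n\setminus O)|\le m$.

\medskip\noindent
{\bf Lemma 3.} {\it Every input $n$ has at most $4bfN/s$ junctions, where $f=1$
in case (a) and $f$ depends only on $m$ in case (b).}
\medskip

{\it Proof.} Select greedily at least a fraction $1/b$ of the junctions,
$Y_1,\dots,Y_t$, so that the sets $\Ball(Y_i,\ell)$ are pairwise disjoint. For
each, fix $O_i$ and three arms. Order the nodes, and mark each node
independently with probability $2/s$.

A junction has marked nodes in all three arms with probability at least
$1-3e^{-2}>1/2$. In that case, take the first marked node of each arm and
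charge the junction to the last of these three nodes, $x$. The arm containing
$x$ then has no marked node before $x$, and each of the other two arms has one.
We show that no node is charged more than $f$ times. Taking expectations then
gives $t/2\le2fN/s$, as required.

{\it Case (a).} For $i\ne j$, the input $n\setminus O_i$ contains $W(Y_j)$. So
$Y_j\cup W(Y_j)$ lies in one cluster of $\Phi(n\setminus O_i)$, which we call
$K_{ij}$. Let $K\ne K_{ij}$ be an arm of $Y_i$. It is disjoint from $O_j$, and
the rule is self-sustained, so $K$ is active under $n\setminus O_j$. It also
meets $Y_i$. Therefore
\begin{equation}
\text{every arm of $Y_i$ other than $K_{ij}$ is contained in $K_{ji}$.}
\label{eq:nest}
\end{equation}
Suppose that $Y_i$ and $Y_j$ are both charged to $x$. Two arms of $Y_j$ contain
marked nodes before $x$. By Eq.~(\ref{eq:nest}), at least one of them lies in
$K_{ij}$. So $K_{ij}$ is not the arm of $Y_i$ containing $x$, and hence
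$x\notin K_{ij}$. By symmetry $x\notin K_{ji}$. But Eq.~(\ref{eq:nest}) puts
the arm of $Y_i$ containing $x$ inside $K_{ji}$, a contradiction.

{\it Case (b).} We work in the graph $H$ induced by $\Phi(n)$, and write
$\partial K$ for the set of outside neighbors of $K$ in $H$. The $Y_i$ are
disjoint connected subsets of $H$. The arms of $Y_i$ are components of
$H\setminus S_i$, where $S_i=\Phi(n)\setminus\Phi(n\setminus O_i)$ has at most
$m$ nodes, which may lie anywhere.

We use the bound on important separators \cite{separators}, in the following
form. Given a node $x$ and a set $Q\not\ni x$, call a set $K$ $m$-admissible if
it is connected, contains $x$, avoids $Q$ and has $|\partial K|\le m$. Then
there are at most $4^m$ $m$-admissible sets $K'$ such that every $m$-admissible
set is contained in one of them. We proceed in three steps.

(i) Suppose that connected sets $K_i\ni x$ have $|\partial K_i|\le m$, and that
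there are nodes $y_i\in K_i$ with $y_j\notin K_i$ for $j\ne i$. Then there are
at most $(m+1)4^{m+1}$ indices. This is a known anti-isolation lemma \cite{PW},
and the proof is short. We may assume that there are at least two indices, so
that $Q=\{y_j\}$ avoids $x$. The component of $x$ in $K_i\setminus\{y_i\}$ is
$(m+1)$-admissible and is adjacent to $y_i$. So $y_i\in\partial K'$ for one of
at most $4^{m+1}$ sets $K'$, each with $|\partial K'|\le m+1$.

(ii) Fix three nodes $x_1,x_2,x_3$. We show that at most $g(m)$ of the $Y_i$
have these nodes in their three arms, one in each, where $g$ depends only on
$m$. Give a pair $\{i,j\}$ of such indices color 0 if $S_i$ meets $Y_j$ or
$S_j$ meets $Y_i$. Otherwise $Y_j$ meets at most one arm of $Y_i$, and $Y_i$
meets at most one arm of $Y_j$. There is then $\nu\in\{1,2,3\}$ such that the
arm of $Y_i$ containing $x_\nu$ avoids $Y_j$ and the arm of $Y_j$ containing
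$x_\nu$ avoids $Y_i$. Give the pair color $\nu$. Each $S_i$ meets at most $m$
of the $Y_j$, so a set of indices with all pairs of color 0 has at most $2m+1$
members. A set with all pairs of color $\nu$ is bounded by step (i), with $K_i$
the arm containing $x_\nu$ and $y_i\in K_i\cap Y_i$. Ramsey's theorem gives
$g(m)$.

(iii) Consider the junctions charged to $x$, and let $Q$ be the set of marked
nodes of $H$ before $x$. For each such junction, the arm containing $x$ is
$m$-admissible, so it lies in one of at most $4^m$ sets $K'$. Fix $K'$. At most
$m$ of the $Y_i$ meet $\partial K'$. Each remaining $Y_i$ lies inside $K'$. Its
other two arms meet both $K'$ and $Q$, so each contains a node of
$\partial K'$. By step (ii), $x$ is charged at most
$f=4^m[m+m^2g(m)]$ times. \done

\subsection*{Conclusion of the proof}

Consider case (a). If a tripod $Y$ meets three large clusters, switching on
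$W(Y)$ turns it into a junction. So the probability that $Y$ is a junction is
at least $p^w$ times the probability that it meets three large clusters. On
$\mathcal B_3$, at least $N/2$ tripods meet three large clusters, and Lemma 3
gives $\Prob(\mathcal B_3)\le8bp^{-w}/s$.

In case (b) the same argument applies, except to those tripods for which
switching on $W(Y)$ activates more than $m$ new nodes. By Eq.~(\ref{eq:switch})
with $F=|\Phi(n)|$ and Markov's inequality, their expected number is at most
$bp^{-w}\chi N/m$. Together with Eq.~(\ref{eq:two}), this gives
\begin{equation}
\frac{\E Z_p}{N}\ \le\ 6\eps+2bp^{-w}
\Big[\frac{4f}{s}+\frac{\chi}{m}+\frac{C_0}{\eps\sqrt{pN}}\Big].
\label{eq:unique}
\end{equation}
In case (a), $f=1$ and the term $\chi/m$ is absent.

Choose $\eps$, then $m$ if needed, and then $s$, so that
Eq.~(\ref{eq:unique}) is at most $7\eps$ for all $p$ near $1-q$ and all large
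$N$. Apply Eq.~(\ref{eq:reduce}) between $1-q-\delta$ and
$\min\{1,1-q+\delta\}$. In both cases $[A]_q=0$, so $\E|S|/N$ is small for
small $\delta$. By sparseness, so is $\E k(S)/N$. Hence $[G]_q\le7\eps$ for
every $\eps$.

For Eq.~(\ref{eq:holder}), expansion shows that a set of $\eps N$ nodes has at
least $9N/10$ nodes within distance $r=O(\ln(1/\eps))$. Every node can serve as
a center, and we may take $w=(3r+1)(\Delta+1)^\ell$ and
$b=(\Delta+1)^{5r+2\ell}$. Thus $bp^{-w}\le\eps^{-C_1}$, where $C_1$ depends
only on $\Delta$, $h$, $\ell$ and $q_0$. Put $\zeta=A(q)-A(q')+1/N$, which we
may assume is small, and $s=\lceil\zeta^{-1/2}\rceil$. Equations
(\ref{eq:reduce}) and (\ref{eq:unique}) give
$G(q)-G(q')=O(\eps+\eps^{-C_1-1}\zeta^{1/2})$. Taking $\eps=\zeta^\alpha$ with
$\alpha=1/(2C_1+4)$ finishes the proof. \done

\section*{The brain NoN: proof of the Corollary}

Suppose that $i$ is active under Eq.~(\ref{eq:rnon}) because its controller $j$
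receives input. Then $j$ is active too and lies in the same cluster, so the
rule is self-sustained. A node with $k\ge1$ interlinks is active with
probability $p[1-(1-p)^k]$, whose derivative in $p$ is at most 2. Hence
$\chi\le2$, and Theorem 2 gives $[G]_q=0$.

Whether a node lies in a cluster of at least $s$ nodes depends only on the
inputs within distance $s$. By sparseness, these events are independent for all
but $o(N^2)$ pairs of nodes. The fraction of nodes in such clusters is
therefore concentrated. It differs from the fraction in the largest cluster by
at most $(Z_p+s)/N$. By Eq.~(\ref{eq:unique}), the latter fraction is
concentrated around $G(q)$ for each $q$. It is monotone in $q$ and $G$ has no
jumps, so a finite grid of values gives uniform concentration on $[0,q_0]$.
This proves (a).

For (b), choose $p'<p$ with $G_p-G_{p'}\le\eps$ for large $N$. Withdrawing the
inputs of a set $S'$ silences only nodes of $S=\Ball(S',1)$, and $|S|/N$ is
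small when $|S'|/N$ is small. By Lemma 2, the mean fraction in the largest
remaining cluster is at least $G_{p'}-4\eps-o(1)$. Rescaling $\eps$ gives the
claim. \done

\section*{Collapse through a bottleneck: proof of Theorem 3}

(a) Since there is a bottleneck, there are $\eps>0$ and, along a subsequence,
sets $S_N$ of $o(N)$ nodes whose deletion leaves no component larger than
$(1-\eps)N$. If the modular rule has $[G]_0>0$, it is the required rule.
Otherwise, since the network is connected, there is $q_*\in(0,1)$ at which the
modular rule has $G\ge1-\eps/2$ for large $N$.

Keep the modular rule outside $S_N$. Let the $i$th node of $S_N$ be active if
and only if it receives input and $|n|\ge(1-q_*)N+i$. This rule is excitatory,
with exceptional set $S_N$. Each input affects only its own node and at most
one other. For $q<q_*$, the rule agrees with the modular rule with probability
tending to one. For $q>q_*$, all of $S_N$ is silent with probability tending to
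one. Hence $[G]_{q_*}\ge\eps/2$.

(b) The first module is the $L\times L$ square lattice. Call a site a wall site
if one of its coordinates, taken modulo $\lfloor L^{1/2}\rfloor$, is less than
$\lfloor L^{1/4}\rfloor$. The second module is a copy of the subgraph induced
by the wall sites, with each node joined to its original by one interlink.
There are $o(L^2)$ wall sites. Under Eq.~(\ref{eq:rnon}), a wall site and its
copy are active together with probability $p^2$. Other sites are active with
probability $p$, and all these events are independent. The copies create no new
connections between sites of the lattice.

We use two standard facts on site percolation in the square lattice
\cite{kesten}. Below $p_c$, the probability of a connection over distance $t$
is exponentially small in $t$. Above $p_c$, the probability that a $3t\times t$
rectangle has no lengthwise crossing is exponentially small in $t$.

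If $p^2<p_c$, then with probability tending to one no active path crosses any
wall. Every cluster then has $O(L)$ nodes, and $G\to0$.

If $p^2>p_c$, the active sites dominate supercritical percolation. Let
$t=\lceil\ln^2L\rceil$. With probability tending to one, every $3t\times t$ and
$t\times3t$ rectangle in the lattice is crossed lengthwise. These crossings
form a connected mesh that meets every cluster of diameter at least $10t$. All
but $o(L^2)$ sites are farther than $10t$ from the walls and the border. Each
of them lies in such a cluster with probability at least $P_\infty(p)$, the
percolation probability of the infinite lattice. Since $\sqrt{p_c}>p_c$, we
conclude that
\begin{equation}
[G]_{\,1-\sqrt{p_c}}\ \ge\ P_\infty(\sqrt{p_c})\ >\ 0 .
\end{equation}
\done

\end{document}
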